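\documentclass[conference,letterpaper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\newtheorem{Theo}{\bf Theorem}
\newtheorem{Lem}{\bf Lemma}
\newtheorem{Cor}{\bf Corollary}
\newtheorem{remark}{Remark}
\newcommand{\bd}{\boldsymbol{d}}
\newcommand{\bD}{\boldsymbol{D}}
\newcommand{\bS}{\boldsymbol{S}}
\allowdisplaybreaks

\begin{document}
\title{Demand Private Coded Caching: Short Proofs of the
Virtual-User Rates and the Two-File Converse}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit two theorems of Lu, Liu and Kang on demand private coded
caching: an achievability result for $N$ files and $K$ users, and two
families of converse bounds for $2$ files and $K\ge2$ users. We give
short, self-contained proofs of both, for all parameters in the
original statements. For achievability, files are viewed as elements of
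an exterior power, and a single change of basis shows that every user
can decode. For the converse, one joint entropy is expanded by the chain
rule, and the second family of bounds follows from the first by an exact
symmetry. We thereby recover the known exact memory-rate tradeoff for
$2$ files and $3$ users, and for $2$ files and $K\ge2$ users when the
cache size lies in $[0,\frac{2}{K}]\cup[\frac{2(K-1)}{K+1},2]$.
\end{abstract}

\section{Introduction}
In the coded caching problem of Maddah-Ali and Niesen \cite{MAN}, a
server holding $N$ files fills the caches of $K$ users before their
requests are known, and later answers all requests with one broadcast.
One asks how the broadcast rate $R$ trades off against the cache size
$M$. Yu \emph{et al.} \cite{YMA} answered this question for uncoded
placement with what is now called \emph{the YMA scheme}. Tian
\cite{Tian} obtained a converse for two files and arbitrary placement.

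Demand privacy adds the requirement that no user learn anything about
the requests of the others. Wan and Caire \cite{WC} and Kamath
\cite{Kamath} met it by hiding the real users among virtual ones.
Gurjarpadhye \emph{et al.} \cite{GRK} improved these schemes and found
the exact tradeoff for two users. Aravind \emph{et al.} \cite{AST}
studied subpacketization, and used the idea of exchanging cache contents
with delivery signals. Lu, Liu and Kang \cite{LLK} constructed a
virtual-user scheme whose caches hold YMA delivery signals, and proved
two families of converse bounds for two files. Their extended paper with
Li \cite{LLKL} again builds this scheme from the YMA scheme, and gives
converse bounds for $N\le K$ by induction and recursion. Xu \emph{et
al.} \cite{XCCX} recently adapted that recursion to large caches with
$N,K\ge3$.

In this paper, we give simpler proofs of both theorems of \cite{LLK}.
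The original achievability proof selects $NK-K+1$ special demand
vectors, expresses all others through them, and verifies decoding case
by case. It must also reconstruct symbols omitted from the caches and
from the broadcast. We replace these steps with one lemma, whose proof
only counts and compares monomials. The original converse uses two
inductions, two recursions and a separate final computation for each
family of bounds. We first extract three elementary properties that are
symmetric in caches and signals. One chain-rule estimate then gives both
families. Our only tools are Shannon's inequalities and the monomial
basis of an exterior algebra. The statements themselves are not new, and
we do not address the further results of \cite{LLKL,XCCX} for $N\ge3$.

\emph{Notations:}
We write $[a:b]=\{a,\dots,b\}$ and
$X_{\mathcal I}=(X_i)_{i\in\mathcal I}$. The all-one vector of length
$K$ is $\boldsymbol 1_K$. File indices belong to $\mathbb Z_N$, and
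$\tilde a=1-a$ for $a\in\{0,1\}$. Empty sums are zero, and
$\binom{m}{r}=0$ for $r>m$.

\section{System Model}
In the $(N,K)$ problem, the files $W=(W_0,\dots,W_{N-1})$ are
independent and uniform on $\{0,1\}^F$. The demand vector
$\bD=(D_0,\dots,D_{K-1})$ is uniform on $\mathbb Z_N^K$, and the server
has private randomness $P$. The variables $W$, $\bD$ and $P$ are
mutually independent.

\subsubsection{Placement Phase}
User $i\in[0:K-1]$ is given a cache content $Z_i=\phi_i(W,P)$ of at most
$MF$ bits.

\subsubsection{Delivery Phase}
For each $\bd\in\mathbb Z_N^K$ there is a signal
$X_{\bd}=\psi(W,\bd,P)$ of at most $RF$ bits. The server learns $\bD$
and broadcasts $X_{\bD}$.

The maps $\phi_i$ and $\psi$ are public. They form an
$(N,K,M,R)$-private scheme if two conditions hold for every user $i$.

\emph{Correctness:}
\begin{align}\label{decoding}
H(W_{D_i}\mid Z_i,X_{\bD},D_i)=0 .
\end{align}

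\emph{Privacy:}
\begin{align}\label{privacy}
I(D_{[0:K-1]\setminus\{i\}};Z_i,X_{\bD},D_i)=0 .
\end{align}

We call $(M,R)$ achievable if $(N,K,M+o(1),R+o(1))$-private schemes
exist as $F\to\infty$. Thus keys and headers of bounded length are
neglected, as they are in \cite{LLK}. The infimum of the rates
achievable with cache size $M$ is denoted by $R^{*p}_{N,K}(M)$.

\section{Main Result and Discussions}
The two theorems and two corollaries below are those of \cite{LLK}, with
the same numbering. We begin with achievability.

\begin{Theo}\label{ach}
For arbitrary $N$ and $K$, let $T=NK-K+1$. The pairs
\begin{align*}
(M_r,R_r)=\left(
\frac{\binom{T}{r+1}-\binom{T-N}{r+1}}{\binom{T}{r}},\
\frac{Nr}{T}\right),\quad r\in[0:T],
\end{align*}
and all points on their lower convex envelope are achievable.
\end{Theo}
\begin{IEEEproof}
Each user stores a sum of wedge products, and the server broadcasts
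every file modulo a subspace chosen from the masked demands. See
Section~\ref{secach}.
\end{IEEEproof}

\begin{remark}
Masking the demands by cyclic shifts comes from \cite{GRK}, and placing
multicast messages in the caches follows \cite{AST,LLK}. In coordinates,
our sum of wedge products is the list of multicast messages for linear
function retrieval \cite{WSJTC}. Its dimension is the count of
non-redundant messages in \cite{YMA,WSJTC}. The simplification comes
from not fixing coordinates: one basis is used to count, and another to
decode. Exterior powers have served a similar purpose for regenerating
codes \cite{DLW}.
\end{remark}

The second theorem is the converse for two files.

\begin{Theo}\label{con}
Let $N=2$ and $2\le k\le K$. If $(M,R)$ is achievable, then
\begin{subequations}
\begin{align}
(k+1)(k+2)M+2k(k+1)R&\ge 2k(k+3),\label{conA}\\
2k(k+1)M+(k+1)(k+2)R&\ge 2k(k+3).\label{conB}
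\end{align}
\end{subequations}
\end{Theo}
\begin{IEEEproof}
We bound the joint entropy of $k$ signals, given one file, from above
and from below. See Section~\ref{seccon}.
\end{IEEEproof}

\begin{remark}
For $k\le K-1$, the bound \eqref{conA} holds even without privacy, by
Tian's converse for $k+1$ users \cite{Tian}. Our averaging over the two
files plays the role of his file symmetry. Demand vectors in which a
single user deviates also appear in \cite{XCCX}. Exchanging caches and
signals is an idea of \cite{LLK}, where the privacy steps differ between
the two bounds and are carried out twice. Here privacy is used up before
the computation starts, so nothing needs to be repeated.
\end{remark}

The theorems lead to the following exact tradeoffs.

\begin{Cor}\label{cor1}
Let $K\ge2$. On $[0,\frac2K]$, the function $R^{*p}_{2,K}(M)$ equals
\begin{align*}
\max\left\{2-2M,\ \frac{2K(K+3)}{(K+1)(K+2)}-\frac{2K}{K+2}M\right\},
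\end{align*}
and on $[\frac{2(K-1)}{K+1},2]$ it equals
\begin{align*}
\max\left\{1-\frac M2,\ \frac{K+3}{K+1}-\frac{K+2}{2K}M\right\}.
\end{align*}
\end{Cor}

\begin{Cor}\label{cor2}
On $[0,2]$, the function $R^{*p}_{2,3}(M)$ equals
\begin{align*}
\max\left\{2-2M,\frac{9-6M}{5},\frac{5-3M}{3},
\frac{9-5M}{6},\frac{2-M}{2}\right\}.
\end{align*}
\end{Cor}
\begin{IEEEproof}
Both corollaries also need the cut-set bounds of \cite{MAN} and the
exchanged pairs $(R_r,M_r)$ of \cite[Theorem 2]{GRK}. The Appendix
proves these and compares the bounds.
\end{IEEEproof}

\section{Proof of Theorem \ref{ach}}\label{secach}
Let $V$ be a $T$-dimensional vector space over $\mathbb F_2$. Its
exterior algebra has an associative bilinear product $\wedge$ with
$v\wedge v=0$ for $v\in V$. Over $\mathbb F_2$ this product is
commutative. For a subspace $U\subseteq V$, let $\Lambda^rU$ be the span
of all products of $r$ vectors of $U$, with $\Lambda^0U=\mathbb F_2$. We
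use one standard fact \cite[Ch.~XIX]{Lang}: for \emph{every} basis of
$V$, the $\binom Tr$ products of $r$ distinct basis vectors, called
monomials, form a basis of $\Lambda^rV$.

\subsection{Motivating Example: $N=2$, $K=3$, $r=2$}
Let $V$ have basis $c,x_0,x_1,x_2$, and view two $6$-bit files as
elements of $\Lambda^2V$. User $i$ stores a uniform key bit $S_i$ and
the $4$ bits of
\begin{align*}
(c+x_i)\wedge W_{S_i}+x_i\wedge W_{S_i+1}\in\Lambda^3V .
\end{align*}
The server announces $d_i=D_i+S_i$ for each $i$, and passes to the basis
$c,y_0,y_1,y_2$, where $y_i=x_i+d_ic$. It writes $W_n=c\wedge b_n+g_n$,
where $b_n$ and $g_n$ involve only $y_0,y_1,y_2$, and sends the $6$ bits
of $b_0,b_1$. In the new basis, the stored element is
\begin{align*}
c\wedge\big(g_{D_i}+y_i\wedge(b_0+b_1)\big)+y_i\wedge(g_0+g_1).
\end{align*}
The monomials containing $c$ now reveal $g_{D_i}$, and hence $W_{D_i}$.
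This gives $(M,R)=(\frac23,1)$.

\subsection{General Proof}
The following lemma contains all the algebra we need.

\begin{Lem}\label{wedge}
Let $v_0,\dots,v_{N-1}\in V$ be linearly independent, and let
$U\subset V$ be a subspace of dimension $T-1$. For
$w=(w_0,\dots,w_{N-1})\in(\Lambda^rV)^N$, put
\begin{align*}
A(w)=\sum_{n}v_n\wedge w_n,\qquad
B(w)=\big(w_n \bmod \Lambda^rU\big)_{n}.
\end{align*}
\begin{enumerate}
\item The linear maps $A$ and $B$ have ranks at most $M_r\binom Tr$ and
$R_r\binom Tr$, respectively.
\item If $v_m$ is the only $v_n$ outside $U$, then $A(w)$ and $B(w)$
determine $w_m$.
\end{enumerate}
\end{Lem}
\begin{IEEEproof}
1) Extend the $v_n$ to a basis of $V$. Every monomial of $A(w)$ contains
some $v_n$, and there are $\binom{T}{r+1}-\binom{T-N}{r+1}$ such
monomials. The rank of $B$ is
$N\big(\binom Tr-\binom{T-1}{r}\big)=\frac{Nr}{T}\binom Tr$.

2) By linearity, it suffices to show that $A(w)=0$ and $B(w)=0$ force
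$w_m=0$. In that case every $w_n$ lies in $\Lambda^rU$, and
\begin{align*}
v_m\wedge w_m=\sum_{n\ne m}v_n\wedge w_n .
\end{align*}
Use the basis of $V$ formed by $v_m$ and a basis of $U$. No monomial on
the right contains $v_m$. On the left, distinct monomials of $w_m$ give
distinct monomials containing $v_m$. Hence $w_m=0$.
\end{IEEEproof}

To choose $V$, let $e_{i,n}:\mathbb Z_N^K\to\mathbb F_2$ be the
indicator function of $\{\boldsymbol t:t_i=n\}$, and set
\begin{align*}
V=\operatorname{span}\{e_{i,n}: i\in[0:K-1],\ n\in\mathbb Z_N\}.
\end{align*}
For each $i$, the sum $\sum_ne_{i,n}$ is the all-one function $c$. So
$V$ is spanned by $c$ and the $e_{i,n}$ with $n\neq0$. These are
independent, as one sees by evaluating at $\boldsymbol 0$ and then at
the vectors with one nonzero entry. Thus $\dim V=1+K(N-1)=T$.

Cut the files into blocks of $\binom Tr$ bits. We describe the scheme
for one block $w_n\in\Lambda^rV$ of each file.

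\emph{Placement Phase.}
The server draws $P=\bS$ uniformly from $\mathbb Z_N^K$. User $i$ stores
$S_i$ and the value $A(w)$ formed with
\begin{align*}
v_n=e_{i,\,n-S_i},\qquad n\in\mathbb Z_N .
\end{align*}
These functions have disjoint nonempty supports, so they are
independent. By Lemma~\ref{wedge}, $M_r\binom Tr$ bits suffice for
$A(w)$.

\emph{Delivery Phase.}
The server sends $\bd=\bD-\bS$ and the value $B(w)$ formed with
\begin{align*}
U=\{f\in V:f(\bd)=0\}.
\end{align*}
Since $c\notin U$, we have $\dim U=T-1$. By Lemma~\ref{wedge},
$R_r\binom Tr$ bits suffice for $B(w)$.

\emph{Decoding.}
User $i$ knows $S_i$ and $\bd$, and so knows both maps. We have
$v_n\notin U$ exactly when $n-S_i=d_i$, that is, when $n=D_i$.
Lemma~\ref{wedge} yields $w_{D_i}$.

All blocks use the same $\bS$ and $\bd$, and the boundedly many leftover
bits of each file are broadcast uncoded. The overhead is therefore
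$O(1)$ bits. Using different values of $r$ on different portions of the
files gives the convex envelope.

\emph{Privacy.}
The triple $(Z_i,X_{\bD},D_i)$ is a function of $(W,S_i,\bd)$. Fix the
demands of the other users. Then $(W,S_i,\bd)$ is a bijective image of
the uniform tuple $(W,\bS,D_i)$, so it is uniform whichever demands were
fixed. This proves \eqref{privacy}, and with it Theorem~\ref{ach}.

\section{Proof of Theorem \ref{con}}\label{seccon}
The claimed inequalities are preserved under limits, so we may fix a
$(2,K,M,R)$-private scheme. We measure entropy in units of $F$ bits.
Each file then has entropy $1$, each cache at most $M$, and each signal
at most $R$.

For $a\in\{0,1\}$, let $X_0^a$ be the signal sent when all users request
$W_a$. For $j\in[1:k-1]$, let $X_j^a$ be the signal sent when user $j$
requests $W_{\tilde a}$ and all others request $W_a$.

\begin{Lem}\label{facts}
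For $a\in\{0,1\}$ and $i,j\in[0:k-1]$, the following hold.
\begin{enumerate}
\item The pair $(Z_i,X_j^a)$ determines $W_{\tilde a}$ if $i=j\ge1$, and
determines $W_a$ otherwise.
\item $H(Z_0|W_a)+H(X_0^a|W_a)\ge1$.
\item $H(W_0|Z_i)+H(W_1|Z_i)\ge2-M$, and\\
$H(W_0|X_i^0)+H(W_1|X_i^1)\ge2-R$.
\end{enumerate}
\end{Lem}
\begin{IEEEproof}
Property 1 is \eqref{decoding}, conditioned on the demand vector.

For the others we use an observation from \cite[Lemma 4]{GRK} and
\cite[Lemma 1]{LLK}, which we reprove. By \eqref{decoding} and
\eqref{privacy}, the triple $(X_{\bD},W_{D_\ell},D_\ell)$ is independent
of the demands of the users other than $\ell$. Conditioning on $\bD$,
which is independent of $(W,P)$, gives the equality in distribution
\begin{align}\label{law}
(X_{\bd},W_a)\sim(X_0^a,W_a)\quad\text{if $d_\ell=a$ for some $\ell$.}
\end{align}

As $K\ge2$, we can choose $\bd$ with $d_0=\tilde a$ and $d_1=a$. By
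\eqref{law}, the left side of Property 2 equals
\begin{align*}
H(Z_0|W_a)+H(X_{\bd}|W_a)\ge H(W_{\tilde a}|W_a)=1,
\end{align*}
because $(Z_0,X_{\bd})$ determines $W_{\tilde a}$.

Finally, every random variable $Y$ satisfies
\begin{align*}
H(W_0|Y)+H(W_1|Y)\ge H(W_0,W_1|Y)\ge 2-H(Y).
\end{align*}
Taking $Y=Z_i$ and $Y=X_{\bd}$ gives Property 3, since
$H(W_b|X_{\bd})=H(W_b|X_i^b)$ for $b=0,1$ by \eqref{law}.
\end{IEEEproof}

We now prove \eqref{conA}. Fix $a$, drop it from $X^a_j$, and write
\begin{align*}
h(\,\cdot\mid\cdot\,)=H(\,\cdot\mid\cdot\,,W_a),\qquad u_i=H(W_a|Z_i).
\end{align*}
The chain rule gives $h(Z_0)=H(Z_0)+u_0-1$ and
$h(X_j|Z_i)=H(X_j,W_a|Z_i)-u_i$. With Property 1 and
$H(W_0,W_1|Z_i)\ge2-M$, these yield
\begin{subequations}
\begin{align}
h(Z_0)&\le M-1+u_0, \label{e1}\\
h(X_j|Z_i)&\le R-u_i &&\text{unless } i=j\ge1, \label{e2}\\
h(X_i|Z_i)&\ge 2-M-u_i &&\text{for } i\ge1. \label{e3}
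\end{align}
\end{subequations}

Consider $h(X_{[0:k-1]})$. From \eqref{e1} and \eqref{e2},
\begin{align}
h(X_{[0:k-1]})&\le h(Z_0)+\sum_{j=0}^{k-1}h(X_j|Z_0)\nonumber\\
&\le M-1+kR-(k-1)u_0. \label{upper}
\end{align}
For a lower bound, observe that for $i\in[1:k-1]$,
\begin{align*}
h(X_i|Z_i)&\le h(X_{[0:i]}|Z_i)\\
&\le\sum_{j=0}^{i-1}h(X_j|Z_i)+h(X_i|X_{[0:i-1]}).
\end{align*}
Substituting \eqref{e2} and \eqref{e3}, we obtain
\begin{align}\label{lower}
h(X_i|X_{[0:i-1]})\ge 2-M-iR+(i-1)u_i .
\end{align}
This also holds for $i=0$, because Property 2 and \eqref{e1} give
$h(X_0)\ge1-h(Z_0)\ge2-M-u_0$.

The left sides of \eqref{lower}, for $i\in[0:k-1]$, add up to
$h(X_{[0:k-1]})$. Comparing their sum with \eqref{upper} gives
\begin{multline}\label{sum}
(k+1)M+\frac{k(k+1)}2R\\
\ge 2k+1+(k-2)u_0+\sum_{i=1}^{k-1}(i-1)u_i .
\end{multline}
Since $k\ge2$, the coefficients of the $u_i$ are nonnegative, and their
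sum is $(k+1)(k-2)/2$. By Property 3, the average of each $u_i$ over
$a\in\{0,1\}$ is at least $(2-M)/2$. Averaging \eqref{sum} over $a$ and
multiplying by $4$, we get
\begin{multline*}
4(k+1)M+2k(k+1)R\\
\ge 8k+4+(k+1)(k-2)(2-M),
\end{multline*}
which rearranges to \eqref{conA}.

This computation used nothing about the caches and signals except
Lemma~\ref{facts} and the bounds $H(Z_i)\le M$ and $H(X^a_i)\le R$.
Taken together, these facts are unchanged when we exchange $M$ with $R$
and, for each $a$ and $i$, exchange $Z_i$ with $X_i^a$. Hence
\eqref{conA} also holds with $M$ and $R$ exchanged. This is
\eqref{conB}, and Theorem~\ref{con} follows.

\section{Conclusions}
We have reproved the achievability theorem of \cite{LLK} for arbitrary
$N$ and $K$, and its converse for $N=2$ and $K\ge2$. In both proofs,
caches and signals are interchangeable. Either map of Lemma~\ref{wedge}
can be cached while the other is broadcast, and the properties in
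Lemma~\ref{facts} treat caches and signals alike. This accounts for the
symmetry between $M$ and $R$ in Corollaries~\ref{cor1} and~\ref{cor2}.

\appendices
\section{Proof of Corollaries \ref{cor1} and \ref{cor2}}

\subsection{Preparation}
First we show that $(M,R)=(R_r,M_r)$ is achievable. Keep $V$, $\bS$ and
$\bd=\bD-\bS$ from Section~\ref{secach}, but apply Lemma~\ref{wedge} to
the dual space $V^*$, with blocks $w_n\in\Lambda^rV^*$. User $i$ stores
$S_i$ and the value $B(w)$ for the hyperplane
\begin{align*}
U=\{\lambda\in V^*:\lambda(e_{i,-S_i})=0\}.
\end{align*}
The server sends $\bd$ and $A(w)$, where $v_n\in V^*$ is evaluation at
$\bd-n\boldsymbol 1_K$. The $v_n$ are independent, because
$v_n(e_{0,d_0-m})=1$ exactly when $n=m$. Moreover, $v_n\notin U$ exactly
when $d_i-n=-S_i$, that is, when $n=D_i$. So user $i$ decodes. Its view
is again a function of $(W,S_i,\bd)$, so the arguments for privacy and
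for convex combinations are unchanged. They also allow the two schemes
to be used on different blocks.

Next, let $N=2$ and $K\ge2$. Both files are determined by
$(Z_0,Z_1,X_{\bd})$ when $d_0\ne d_1$, and also by $(Z_0,X_0^0,X_0^1)$.
This gives the cut-set bounds
\begin{align*}
2M+R\ge2,\qquad M+2R\ge2 .
\end{align*}

\subsection{Proof of Corollary \ref{cor1}}
For $N=2$ and $r=K+1,K,K-1$, Theorem~\ref{ach} gives the points
\begin{align*}
(0,2),\quad\Big(\frac1{K+1},\frac{2K}{K+1}\Big),\quad
\Big(\frac2K,\frac{2(K-1)}{K+1}\Big).
\end{align*}
The first two satisfy $2M+R=2$. The last two give equality in
\eqref{conB} with $k=K$. The two segments joining consecutive points are
thus achievable and lie on converse lines, which proves the first
formula. Exchanging $M$ and $R$, and using $M+2R\ge2$ and \eqref{conA},
proves the second.

\subsection{Proof of Corollary \ref{cor2}}
For $K=3$, each of the five expressions is a lower bound, by the cut-set
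bounds and Theorem~\ref{con} with $k=2,3$. Corollary~\ref{cor1} shows
that their maximum is attained on $[0,\frac23]\cup[1,2]$. The achievable
points $(\frac23,1)$ and $(1,\frac23)$ both satisfy $3M+3R=5$, so the
segment between them attains it on $[\frac23,1]$.

\end{document}
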